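\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\opt}{\mathcal{L}^{\star}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\title{Importance Sampling for Every Nonlinear Model:\\ Relative Error at the Sample Size of Linear Regression}
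\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for importance sampling rest on scores that bound the influence of each data point for all parameter values at once. Useful scores of this kind can fail to exist even for one ReLU neuron. We show that this obstruction disappears once the output of the model is clipped to an input-dependent interval. For every model of pseudo-dimension $P$, every nonnegative quasi-convex loss and every set of $n$ data points, we construct a clipping with two properties. It raises the loss of no parameter by more than $\eps$ times the optimum, and afterwards the worst-case losses of the individual points sum to a constant times the optimum. The construction takes $\cO(\log n)$ sampling passes and needs no knowledge of a minimizer. It gives $(1+\eps)$ relative error from $\tO(P/\eps^2)$ samples, and from $\tO(P/\eps)$ samples for the squared loss. This covers ReLU networks of any depth, with no dependence on weight norms, Lipschitz constants or the geometry of the data. For sampling algorithms, we show that both sample sizes and the number of passes are nearly optimal, and that the clipping cannot be omitted.
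\end{abstract}

\section{Introduction}
Given data $(\xx_i,y_i)$, $i=1,\dots,n$, and a family of real-valued predictors $\{h_\bt:\bt\in\Theta\}$, training asks for
\begin{equation}\label{eq:loss}
\opt=\min_{\bt\in\Theta}\sL(h_\bt),\qquad \sL(h)=\sum_{i=1}^n\ell_i(h(\xx_i)),
\end{equation}
where $\ell_i(z)=\ell(z,y_i)\ge0$ is the loss of predicting $z$ at the $i$th point. Importance sampling aims to carry out all optimization on small weighted subsamples and still return a predictor $\widehat h$ with
\begin{equation}\label{eq:goal}
\sL(\widehat h)\le(1+\eps)\,\opt .
\end{equation}
For linear least squares in $d$ variables, leverage scores achieve \eqref{eq:goal} on every data set with $\tO(d/\eps)$ samples.

\citet{rr25} set out to build the same theory for nonlinear models, neural networks in particular. Through a nonlinear adjoint they defined leverage and norm scores $\tau_i(\bt)$, which depend on the unknown parameter. They proved an additive analogue of \eqref{eq:goal} for the squared loss, assuming that a single distribution dominates these scores throughout a known bounded set that contains a minimizer. They left two problems open: sampling that needs no information about the solution, and guarantees for other losses.

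The domination assumption is a serious one. As Example~\ref{ex:relu} shows, one ReLU neuron can put all of its loss on any chosen data point, so every point is as important as possible for some parameter. However, a parameter that makes a point important in this way does so by predicting badly there. We can forbid such predictions instead of sampling enough to detect them. We do this by clipping $h_\bt(\xx)$ to an interval that depends on $\xx$, but not on $\bt$ or on the label of $\xx$. The intervals must be narrow enough to bound the influence of every point, yet wide enough to harm no parameter. We show that such intervals always exist and can themselves be found by sampling.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove that every model has parameter-independent scores of constant total mass after a nearly lossless clipping. The loss only has to be quasi-convex in the prediction.
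\item We construct the clipping and the scores in $\cO(\log n)$ passes from $\tO(P/\eps)$ samples, where $P$ is the pseudo-dimension. This gives \eqref{eq:goal} with $\tO(P/\eps^2)$ samples in general and $\tO(P/\eps)$ for the squared loss (Theorem~\ref{thm:main}). Both open problems are thereby solved for clipped predictors, and with relative error.
\item We prove nearly matching lower bounds for sampling algorithms (Theorem~\ref{thm:lower}). Linear models already require these sample sizes. Polylogarithmic sample size requires $\Omega(\log n/\log\log n)$ passes. If an unclipped member of the model must be returned, any finite approximation factor requires $\Omega(n/\log n)$ samples or passes.
\end{enumerate}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, where $n\ge2$, and $t_+=\max\{t,0\}$. The symbol $\tO$ hides factors polylogarithmic in $n$, $1/\eps$ and $1/\delta$. A function $\psi:\real\to\real$ is \emph{quasi-convex} if $\psi(z)\le\max\{\psi(z'),\psi(z'')\}$ whenever $z'\le z\le z''$. Every $\ell_i$ is assumed to be quasi-convex. The \emph{pseudo-dimension} $P$ is the largest number of pairs $(\xx,t)$ on which the indicators $\mathbf 1\{h_\bt(\xx)>t\}$ realize all binary patterns, and we assume $1\le P<\infty$. We also assume that the optimization problems below attain their optima, and $\bt^\star$ denotes a minimizer in \eqref{eq:loss}. Attainment is automatic for continuous models and losses with compact $\Theta$; no bound depends on the diameter of $\Theta$.

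\section{Background and Related Work}
\paragraph{Importance Sampling in Linear Models.}
Given a distribution $\tau$ on $[n]$ with positive entries and a multiset $\sS$ of $s$ independent draws from it, the sampled loss
\[
\sL_\sS(h)=\sum_{i\in\sS}\frac{\ell_i(h(\xx_i))}{s\,\tau_i}
\]
is an unbiased estimate of $\sL(h)$. For linear predictors and suitable $\tau$, its minimizer satisfies \eqref{eq:goal} with $s=\tO(d/\eps)$ for the squared loss \citep{w14,cp19} and $s=\tO(d/\eps^2)$ for the absolute loss \citep{cd21}. Sensitivity sampling \citep{ls10,fl11} treats general objectives. It scores a point by the largest share of the loss that the point can carry, and its sample size grows with the sum of these shares. That sum can be of order $n$. Already for logistic regression, no sublinear summary preserves the loss of all parameters on all data sets \citep{mssw18}. Positive results therefore restrict the data \citep{mssw18} or add a regularizer \citep{amop26}.

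\paragraph{Importance Sampling in Nonlinear Models.}
For single-index models with a $1$-Lipschitz link, \citet{g23,g24} obtained a constant factor plus an additive error. \citet{lt25} improved the guarantee to $(1+\eps)\opt+\eps\|\mathbf X\bt^\star\|^2$ with $\tO(d/\eps^2)$ samples, where $\mathbf X$ is the data matrix. \citet{iltw26} extended this to unknown links. These methods read only the sampled labels, and under that restriction the additive term is unavoidable \citep{g23}. Our scores use the labels, as do the adjoint scores and the usual coreset constructions.

The closest work is that of \citet{rr25}. Suppose that the model has $p$ parameters and that $\beta\tau_i(\bt)\le\tau_i$ on a constraint set containing $\bt^\star$. They show that $\tO(p^2/(\beta\eps^2))$ samples suffice for the squared loss. Their error includes $\eps$ times the radius of the set times a Lipschitz constant of the sampled losses.

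\paragraph{Combining Several Predictors.}
Repeated reweighting and fitting on small samples goes back to boosting and to \citet{c95}. For the zero-one loss it gives distributed learners whose error is a constant times the optimum plus a small additive term \citep{bbfm12,cbc16,fmm22}. In that setting \citet{klmy19} showed that leaving the model class can be necessary, and they proved lower bounds on interaction. Our last two lower bounds follow their approach. Also for the zero-one loss, \citet{h25} isolates regions where good classifiers disagree, which is similar in spirit to our intervals.

Our first step adapts median boosting \citep{k03,hks19}. \citet{ahks24} used that method to compress a known optimal predictor, with bounded losses and additive error. Our last step for the squared loss is the star estimator of \citet{a07}, analyzed along the lines of \citet{lrs15}. The new ingredients lie between these steps. They are the exchange argument that produces the clipping and its implementation on samples.

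\section{Sampling for Clipped Models: Our Approach}
We first fix how the full data set may be used.

\begin{definition}[Sampling Round]\label{def:round}
In one round, an algorithm names a score function $u(\xx,y)\ge0$ and a number of draws. Let $U=\sum_iu(\xx_i,y_i)$. The algorithm receives an estimate in $[U,2U]$. If $U>0$, it also receives the requested number of independent data points, drawn with probabilities $u(\xx_i,y_i)/U$. A \emph{sampling algorithm} knows $n$, or an upper bound on it, and sees the data only through such rounds.
\end{definition}

A round can be implemented in one pass by reservoir sampling. Our score functions require only forward evaluations of predictors found earlier.

\subsection{The Clipping Operator}
\begin{definition}[Band and Clipping Operator]
A \emph{band} is a pair of functions $\underline h\le\overline h$ on the input space. Its \emph{clipping operator} $\Pi$ maps a predictor $h$ to
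\[
\Pi h(\xx)=\min\big\{\overline h(\xx),\max\{\underline h(\xx),h(\xx)\}\big\}.
\]
The band of a finite \emph{committee} of predictors consists of their pointwise minimum and maximum.
\end{definition}

The following inequality is the basis of everything below.

\begin{proposition}[Exchange Inequality]\label{prop:exchange}
Let $\psi$ be quasi-convex, let $z_0,\dots,z_m\in\real$, and put $a=\min_j\psi(z_j)$ and $b=\max_j\psi(z_j)$. Let $z'$ be the point of $[\min_jz_j,\max_jz_j]$ nearest to $z$. Then
\[
\psi(z')\le b\qquad\text{and}\qquad\psi(z')\le\psi(z)+(a-\psi(z))_+-(\psi(z)-b)_+ .
\]
\end{proposition}
\begin{proof}
The point $z'$ lies between two of the $z_j$, so $\psi(z')\le b$. It also lies between $z$ and each $z_j$, so $\psi(z')\le\max\{\psi(z),a\}$. The right side of the second claim equals $\min\{b,\max\{\psi(z),a\}\}$.
\end{proof}

If $z$ joins the committee, then $a$ falls by $(a-\psi(z))_+$ and $b$ rises by $(\psi(z)-b)_+$. So the harm done by clipping a prediction is at most the decrease in $a+b$ obtained by admitting it.

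\begin{example}[ReLU Networks]\label{ex:relu}
Take $h_\bt(\xx)=\langle\bt,\xx\rangle_+$, the squared loss, $y_i=0$ and $\xx_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n,1)$. For each $i$ there are arbitrarily small $\bt$ that activate only $\xx_i$. The dual matrix of \citet{rr25} then has one nonzero row, so both of their scores give $\tau_i(\bt)=1$. Domination on any ball around the origin thus forces $\beta\le1/n$. In contrast, our bounds involve only the pseudo-dimension. A ReLU network with $p$ parameters and depth $D$ has $P=\cO(pD\log p)$ \citep{bhlm19}. Minima and maxima are ReLU operations, so a network clipped to a band built from networks is again a ReLU network.
\end{example}

\begin{example}[Losses]
The $\ell_q$ losses for all $q>0$ are quasi-convex. So are the Huber, Tukey, quantile, hinge, logistic, exponential and zero-one losses. Multiclass cross-entropy reduces to the scalar case. Let $h_\bt(\xx,j)$ be the predicted log-probability of class $j$, and treat each pair $(i,j)$ as a data point with the nonnegative convex loss $e^z-\mathbf 1\{j=y_i\}(1+z)$. For log-probabilities, the sum over $j$ equals the cross-entropy. For any other vector, such as a clipped one, it bounds the cross-entropy of the softmax from above, because $\ln t\le t-1$. Here $P$ refers to the class of log-probabilities.
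\end{example}

\subsection{A Parameter-dependent Construction}
If $\bt^\star$ is known and optimization over the full data is allowed, a good band is easy to find.

\begin{proposition}\label{prop:exist}
Some committee of at most $1+2/\eps$ members of the model has a clipping operator satisfying
\[
\sum_{i=1}^n\sup_{\bt}\ell_i(\Pi h_\bt(\xx_i))\le2\opt\qquad\text{and}\qquad\sL(\Pi h_\bt)\le\sL(h_\bt)+\eps\opt\quad\text{for all }\bt .
\]
\end{proposition}
\begin{proof}
Let $a_i$ and $b_i$ be the smallest and largest loss of a committee member at point $i$. Start from $\{h_{\bt^\star}\}$, for which $\sum_i(a_i+b_i)=2\opt$. While some $h_\bt$ violates the second inequality, add it. By Proposition~\ref{prop:exchange}, each addition lowers the nonnegative quantity $\sum_i(a_i+b_i)$ by more than $\eps\opt$. So there are at most $2/\eps$ additions. At the end, $\ell_i(\Pi h_\bt(\xx_i))\le b_i$ for all $\bt$, and $\sum_ib_i\le2\opt$.
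\end{proof}

\subsection{A Parameter-independent Construction}
To obtain such a band by sampling, we must overcome three difficulties.
\begin{enumerate}
\item The starting point $\bt^\star$ is unknown.
\item A predictor that looks useful on a sample can have enormous loss elsewhere. Admitting it would destroy the bound on $\sum_ib_i$.
\item A committee has about $P/\eps$ degrees of freedom, so it can overfit a sample of size $\tO(P/\eps)$.
\end{enumerate}
We replace $\bt^\star$ by a constant-factor pilot. We then narrow the band in stages, clipping new members to the previous band so that their unseen losses are bounded. Within a stage, we repair overfitting on a few fresh samples. Throughout, put
\[
K=\lceil\log_2n\rceil+1,\qquad\eps_0=\eps/20000,\qquad\gamma=\eps_0/K .
\]

\subsubsection{Estimating the Band and the Scores}
\begin{proposition}[Pilot]\label{prop:pilot}
With $\cO(\log n)$ rounds and $\tO(P)$ draws, one can find a pointwise median $g$ of $\cO(\log n)$ members of the model such that $\sL(g)\le120\,\opt$ with probability at least $1-\delta/2$.
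\end{proposition}
\begin{proof}
See Appendix~\ref{app:pilot}.
\end{proof}

Write $r_i=\ell_i(g(\xx_i))$ and $\Lambda=\sum_ir_i$. One more round estimates $\Lambda$. If $\Lambda=0$, take $\Pi h=g$ for all $h$ and let $\tau$ be uniform; Theorem~\ref{thm:main} is then trivial. Otherwise the estimate gives a number $M\in[10\Lambda,20\Lambda]$. We work with the truncated losses $\bar\ell_i=\min\{\ell_i,M\}$, which are quasi-convex. Note that $r_i<M$.

We construct clipping operators $\Pi_0,\dots,\Pi_K$, whose bands are nested and contain $g$. We also construct numbers $b_i^k$ such that $\bar\ell_i\le b_i^k$ on the $k$th band at $\xx_i$. Initially $\Pi_0$ is the identity, whose band is the whole line, and $b_i^0=M$.

\paragraph{Stage $k\in[K]$.} The stage samples according to the scores
\[
v_i^k=r_i+c_kb_i^{k-1},\qquad\text{where}\quad c_k=2^{k-K-3}\quad\text{and}\quad V_k=\sum_iv_i^k .
\]
Put $e_i^k(\bt)=\bar\ell_i(\Pi_{k-1}h_\bt(\xx_i))$. For a finite list $J$ of parameters, let $a_i(J)$ and $b_i(J)$ be the minimum and maximum of the numbers $r_i$ and $e_i^k(\bt)$, $\bt\in J$. Writing $JI$ for concatenation, define the \emph{gain} and the \emph{cost} of appending a list $I$ by
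\begin{equation}\label{eq:GC}
G_J(I)=\E\,\frac{a_i(J)-a_i(JI)}{v_i^k},\qquad
C_J(I)=\E\,\frac{c_k\big(b_i(JI)-b_i(J)\big)}{v_i^k}+\gamma|I| .
\end{equation}
Here $i$ is drawn with probability $v_i^k/V_k$. Both fractions lie in $[0,1]$, and both numerators vanish where $v_i^k=0$. Replacing $\E$ by a sample mean gives $\widehat G$ and $\widehat C$, which can be computed without knowing $V_k$.

Let $R=\lceil\log_2(1/\gamma)\rceil+2$, and draw $R$ independent samples in a single round. Starting from the empty list $J_0$, use the $t$th sample to compute
\begin{equation}\label{eq:stage}
I_t\in\operatorname*{arg\,max}_I\ \Big\{\widehat G_{J_{t-1}}(I)-\Big(2+\frac tR\Big)\widehat C_{J_{t-1}}(I)\Big\},\qquad J_t=J_{t-1}I_t,
\end{equation}
for $t=1,\dots,R$. The maximum is over all finite lists, including the empty one. Only lengths up to $1/\gamma$ can attain it.

Let $\Pi_k$ clip to the band of the committee $\{g\}\cup\{\Pi_{k-1}h_\bt:\bt\in J_R\}$, and put $a_i^k=a_i(J_R)$ and $b_i^k=b_i(J_R)$. This band lies inside the previous one. Proposition~\ref{prop:exchange} gives $\bar\ell_i\le b_i^k$ on it. Finally, define
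\[
\Delta^+_{ik}(\bt)=\big(a_i^k-e_i^k(\bt)\big)_+,\qquad\Delta^-_{ik}(\bt)=c_k\big(e_i^k(\bt)-b_i^k\big)_+ .
\]
Both quantities lie in $[0,v_i^k]$.

\begin{proposition}[One Stage]\label{prop:stage}
With samples of size $\tO(P/\eps)$, the following hold with probability at least $1-\delta/(2K)$, conditionally on all earlier rounds. We have $|J_R|\le1/\gamma$ and
\begin{align}
\sum_ib_i^k&\le(1+1/c_k)\Lambda,\label{eq:width}\\
\sum_i\Delta^+_{ik}(\bt)&\le4\sum_i\Delta^-_{ik}(\bt)+4\gamma V_k\qquad\text{for all }\bt.\label{eq:balance}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stage}. The slowly increasing multiplier in \eqref{eq:stage} forces the true cost of $I_t$ to halve at every step. Hence $I_R$ is empty, which certifies the committee on a sample that was not used to select it.
\end{proof}

Assume from now on that the pilot and all $K$ stages succeed. This has probability at least $1-\delta$. We have $c_1nM\le M/8\le3\Lambda$. For $k\ge2$, \eqref{eq:width} gives $c_k\sum_ib_i^{k-1}\le(c_k+2)\Lambda\le3\Lambda$. Since $c_K=1/8$, it follows that
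\begin{equation}\label{eq:totals}
V_k\le4\Lambda\quad(k\in[K]),\qquad\sum_ib_i^K\le9\Lambda<M .
\end{equation}
In particular, the truncation is inactive on the last band. Our clipping operator and scores are
\[
\Pi=\Pi_K,\qquad u_i=b_i^K+\frac1K\sum_{k=1}^Kv_i^k,\qquad U=\sum_iu_i,\qquad\tau_i=\frac{u_i}U .
\]
Every $u_i$ is positive because $v_i^1\ge c_1M$. Moreover,
\begin{equation}\label{eq:dom}
\ell_i(\Pi h_\bt(\xx_i))\le u_i\quad\text{for all }\bt,\qquad U\le13\Lambda\le1560\,\opt .
\end{equation}

Next we bound the harm done by $\Pi$. The bands are nested, so $\Pi_k=\Pi_k\Pi_{k-1}$. Proposition~\ref{prop:exchange} and $1/c_k\ge8$ then give
\[
\bar\ell_i(\Pi_kh_\bt(\xx_i))\le\bar\ell_i(\Pi_{k-1}h_\bt(\xx_i))+\Delta^+_{ik}(\bt)-8\Delta^-_{ik}(\bt).
\]
Sum over $k$, and recall that $\bar\ell_i\le\ell_i$ with equality on the last band. This yields the pointwise bound
\begin{equation}\label{eq:pointwise}
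\ell_i(\Pi h_\bt(\xx_i))\le\ell_i(h_\bt(\xx_i))+\sum_{k=1}^K\big(\Delta^+_{ik}(\bt)-8\Delta^-_{ik}(\bt)\big).
\end{equation}
Summing over $i$ and using \eqref{eq:balance} and \eqref{eq:totals}, we obtain, for every $\bt$,
\begin{equation}\label{eq:harm}
\sL(\Pi h_\bt)\le\sL(h_\bt)+16K\gamma\Lambda\le\sL(h_\bt)+\eps\opt .
\end{equation}

\subsubsection{Lower Bounding the Sampled Loss}
We use the following estimate here and in the appendix. The symbol $\Eh$ denotes the mean over $s$ independent draws from a distribution on $[n]$, and $\E$ denotes the expectation under that distribution.

\begin{lemma}\label{lem:conc}
For each $i$, let $\psi_i:\real\to[0,1]$ be quasi-convex, and let $F_i:[0,1]^m\to[0,1]$ be $2$-Lipschitz for the maximum norm, where $m\ge1$. Put
\[
Q_i(\bt_1,\dots,\bt_m)=F_i\big(\psi_i(h_{\bt_1}(\xx_i)),\dots,\psi_i(h_{\bt_m}(\xx_i))\big).
\]
Let $\eta,\alpha,\delta_0\in(0,1)$ and $s\ge\frac6{\eta\alpha}\big(P\ln\frac{36n}\alpha+\ln\frac2{\delta_0}\big)$. With probability at least $1-\delta_0^m$, all parameter tuples satisfy $|\Eh Q-\E Q|\le\eta\,\E Q+m\alpha$.
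\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

Quasi-convexity is preserved by clipping the argument and by applying a nondecreasing function to the value. We use both facts without further mention.

Draw $\sS$ from $\tau$. Apply Lemma~\ref{lem:conc} to $\ell_i(\Pi h_\bt(\xx_i))/u_i$ with $\eta=\alpha=\eps_0$. For all $\bt$, this gives
\begin{equation}\label{eq:twosided}
|\sL_\sS(\Pi h_\bt)-\sL(\Pi h_\bt)|\le2\eps_0U\le26\eps_0\Lambda .
\end{equation}
Apply it also to $\Delta^\pm_{ik}(\bt)/(Ku_i)$, with $\eta=1/3$ and $\alpha=\eps_0/K^2$. These quantities are $1$-Lipschitz functions of $\min\{r_i,e_i^k(\bt)\}/(Ku_i)$ and $c_ke_i^k(\bt)/(Ku_i)$ respectively, which lie in $[0,1]$. Together with \eqref{eq:balance}, we get
\[
\sum_{i\in\sS}\frac{\Delta^+_{ik}(\bt)-8\Delta^-_{ik}(\bt)}{s\tau_i}
\le\frac43\sum_{i=1}^n\big(\Delta^+_{ik}(\bt)-4\Delta^-_{ik}(\bt)\big)+9KU\alpha
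\le\frac{139\,\eps_0\Lambda}K .
\]
A sample of size $\tO(P/\eps^2)$ makes all $2K+1$ applications valid with probability at least $1-\delta$. Summing \eqref{eq:pointwise} over the weighted sample now gives $\sL_\sS(\Pi h_\bt)\le\sL_\sS(h_\bt)+139\eps_0\Lambda$. By \eqref{eq:twosided} and $\Lambda\le120\,\opt$,
\begin{equation}\label{eq:cert}
\sL_\sS(h_\bt)\ge\sL(\Pi h_\bt)-165\eps_0\Lambda\ge\sL(\Pi h_\bt)-\eps\opt .
\end{equation}
We can now state the main theorem.

\begin{theorem}[Main Result]\label{thm:main}
Consider any data set, any model of pseudo-dimension $P$, any nonnegative quasi-convex loss, and $\eps,\delta\in(0,1)$. A sampling algorithm with $\cO(\log n)$ rounds and $\tO(P/\eps)$ draws returns scores defining a distribution $\tau$, together with a clipping operator $\Pi$. The band of $\Pi$ is built by minima and maxima from $\cO(\eps^{-1}\log^2n)$ members of the model. With probability at least $1-\delta$, the pair $(\tau,\Pi)$ has the following properties.
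\begin{enumerate}
\item[(a)] For all $\bt\in\Theta$ and $i\in[n]$,
\[
\sL(\Pi h_\bt)\le\sL(h_\bt)+\eps\opt\qquad\text{and}\qquad\ell_i(\Pi h_\bt(\xx_i))\le1560\,\tau_i\,\opt .
\]
\item[(b)] With probability at least $1-\delta$, a sample $\sS$ of size $\tO(P/\eps^2)$ from $\tau$ satisfies, for all $\bt\in\Theta$,
\[
|\sL_\sS(\Pi h_\bt)-\sL(\Pi h_\bt)|\le\eps\opt\qquad\text{and}\qquad\sL(\Pi h_\bt)\le\sL_\sS(h_\bt)+\eps\opt .
\]
In particular, every minimizer $\bt_\sS$ of $\sL_\sS(\Pi h_\bt)$ has $\sL(\Pi h_{\bt_\sS})\le(1+3\eps)\opt$.
\item[(c)] For the squared loss, a sample of size $\tO(P/\eps)$ from $\tau$ determines a convex combination $\widehat h$ of two clipped members of the model such that $\sL(\widehat h)\le(1+3\eps)\opt$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The counts follow from Propositions~\ref{prop:pilot} and~\ref{prop:stage}. Part (a) is \eqref{eq:harm} and \eqref{eq:dom}. The inequalities in (b) are \eqref{eq:twosided} and \eqref{eq:cert}. Together with (a), they give
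\[
\sL(\Pi h_{\bt_\sS})\le\sL_\sS(\Pi h_{\bt^\star})+\eps\opt\le\sL(\Pi h_{\bt^\star})+2\eps\opt\le(1+3\eps)\opt .
\]
Part (c) is proved in Appendix~\ref{app:square}. The minimizers in (b) and (c) are unchanged by rescaling $\sL_\sS$, so the exact value of $U$ is not needed to find them.
\end{proof}

\begin{remark}[Ordinary Training]
The second inequality in (b) applies to the output of any optimizer. One may train the \emph{unclipped} model on $\sS$, for instance by gradient descent, and clip only at prediction time. The full loss then exceeds the sampled loss that was reached by at most $\eps\opt$. For an exact minimizer, this bounds the full loss by $\sL_\sS(h_{\bt^\star})+\eps\opt$, whose mean is $(1+\eps)\opt$. Clipped losses never exceed $1560\,\opt$. So for $\delta\le\eps/1560$, the expected full loss over $\sS$ is at most $(1+2\eps)\opt$.
\end{remark}

\begin{remark}[Comparison]
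Take a ReLU network of fixed depth with $p$ parameters, and the squared loss. Theorem~\ref{thm:main} replaces the sample size $\tO(p^2/(\beta\eps^2))$ of \citet{rr25} by $\tO(p/\eps)$. It needs no constraint set or domination assumption, and it has no additive error. In particular, it fits all $n$ points whenever some member of the model does. In return, it uses several passes and outputs a larger predictor. The next section shows that neither of these can be avoided.
\end{remark}

\section{Lower Bounds}
In this section, an algorithm must succeed with probability $9/10$ on every data set of at most $n$ points, whichever admissible estimates it receives in Definition~\ref{def:round}. Its computational power is unlimited.

\begin{theorem}\label{thm:lower}
Consider a sampling algorithm with at most $T\ge1$ rounds and at most $s$ draws in total.
\begin{enumerate}
\item[(a)] \emph{Samples.} Let the model be linear in $P$ variables, let $\eps\le1/100$, and let $n$ be sufficiently large. If the algorithm returns any predictor satisfying \eqref{eq:goal}, then $s=\Omega(P/\eps)$ for the squared loss and $s=\Omega(P/\eps^2)$ for the absolute loss.
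\item[(b)] \emph{Rounds.} There is a fixed ReLU architecture with two inputs for which the following holds under the squared loss. If the algorithm returns any predictor whose loss is within a finite factor of $\opt$, then
\[
(s+T)\log n=\Omega\big(n^{1/(2T+4)}/T^2\big).
\]
In particular, $s=(\log n)^{\cO(1)}$ requires $T=\Omega(\log n/\log\log n)$.
\item[(c)] \emph{Clipping.} There is a single-index model with $\bt\in\real^2$, a $1$-Lipschitz link and $P=\cO(1)$ for which the following holds under the squared loss. If the algorithm returns a parameter $\bt$ with $\sL(h_\bt)$ within a finite factor of $\opt$, then $s+T=\Omega(n/\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By part (a), linear models are already the hardest models of a given pseudo-dimension for sampling algorithms under these two losses, up to logarithmic factors. Parts (b) and (c) identify what nonlinearity does cost: about $\log n$ rounds, and an output outside the original family.

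\section{Conclusions and Further Questions}
After clipping, every model of finite pseudo-dimension has a parameter-independent sampling distribution with relative-error guarantees. The distribution can be found without knowledge of a minimizer, for any nonnegative quasi-convex loss, at essentially the sample size of linear least squares.

Our results concern the training loss and the amount of data on which one optimizes. They are informative when $n$ is much larger than $P/\eps$, and the constants and logarithms have not been optimized. They do not reduce the number of labels that are read. They also do not make nonconvex optimization easy, since the construction assumes that its subsampled problems are solved. Appendix~\ref{app:stage} shows how to restrict those problems to one member of the model at a time, using $\tO(P/\eps^2)$ draws. It remains open what a band built with a merely local optimizer can guarantee, and how few members a band found by sampling can have.

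\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
We begin with a standard covering bound.

\begin{lemma}\label{lem:net}
Let $\psi_1,\dots,\psi_n:\real\to[0,1]$ be quasi-convex and let $\alpha\in(0,1)$. There is a set of at most $(3n/\alpha)^P$ parameters in which every $\bt$ has a representative $\bt'$ with $|\psi_i(h_\bt(\xx_i))-\psi_i(h_{\bt'}(\xx_i))|\le\alpha$ for all $i$.
\end{lemma}
\begin{proof}
Record whether $\psi_i(h_\bt(\xx_i))\le j\alpha$, for every $i\in[n]$ and every integer $1\le j\le1/\alpha$. Two parameters with the same record are as close as required. Sublevel sets of $\psi_i$ are intervals. So the record is determined by $N\le2n/\alpha$ comparisons of the form $h_\bt(\xx_i)>t$ or $h_\bt(\xx_i)\ge t$.

Fix one witness for each of the finitely many patterns of these comparisons. Lower the thresholds of the non-strict comparisons slightly and make them strict; this changes the pattern of no witness. Sauer's lemma now bounds the number of patterns by $(N+1)^P\le(3n/\alpha)^P$.
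\end{proof}

Fix a parameter tuple and put $w=\eta\,\E Q+m\alpha/2$. The variance of $Q$ is at most $\E Q\le w/\eta$. Bernstein's inequality gives
\[
\Pr\big(|\Eh Q-\E Q|>w\big)\le2\exp\Big(-\frac{sw^2}{2w/\eta+2w/3}\Big)\le2e^{-s\eta m\alpha/6}.
\]
Apply Lemma~\ref{lem:net} with accuracy $\alpha/12$. A union bound over the at most $(36n/\alpha)^{Pm}$ tuples of representatives gives failure probability at most $2(\delta_0/2)^m\le\delta_0^m$. Passing from a tuple to its representatives changes each $Q_i$ by at most $\alpha/6$. This adds at most $(2+\eta)\alpha/6\le m\alpha/2$ to the error. \qed

\subsection{Proof of Proposition~\ref{prop:pilot}}\label{app:pilot}
Let $T$ be the least odd integer that is at least $40\log_2n$. We maintain weights $\omega_i$, initially $1$. For a given sample, define the \emph{$\kappa$-threshold} of $\bt$ as the least $\rho\ge0$ such that at most a fraction $\kappa$ of the sampled points have $\ell_i(h_\bt(\xx_i))>\rho\,\omega_i$.

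In round $t\in[T]$, draw two independent samples with probabilities $q_i=\omega_i/W$, where $W=\sum_i\omega_i$. Choose $\bt_t$ to minimize the $\frac2{30}$-threshold on the first sample. Let $\rho_t$ be its $\frac4{30}$-threshold on the second. Then double the weights on
\[
B_t=\{i:\ell_i(h_{\bt_t}(\xx_i))>\rho_t\,\omega_i\}.
\]
The weight of a point can be recomputed from that point and the stored pairs $(\bt_t,\rho_t)$, so these are valid rounds. Return the pointwise median $g$ of $h_{\bt_1},\dots,h_{\bt_T}$.

\paragraph{One round.} Condition on the past and put $\rho^\star=30\,\opt/W$. Let $A(\bt)=\{i:\ell_i(h_\bt(\xx_i))>\rho^\star\omega_i\}$. If $\opt>0$, then each $i\in A(\bt^\star)$ has $q_i<\ell_i(h_{\bt^\star}(\xx_i))/(30\,\opt)$. If $\opt=0$, then $A(\bt^\star)$ is empty. In both cases $q(A(\bt^\star))\le\frac1{30}$.

Take samples of size $\cO(P\log n+\log(T/\delta))$. With probability at least $1-\delta/(2T)$, the following estimates are all accurate to within $\frac1{30}$. The first sample estimates every $q(A(\bt))$, by Lemma~\ref{lem:conc} with $\eta=\alpha=\frac1{60}$. The second estimates the mass of each of the at most $n+1$ sets $\{i:\ell_i(h_{\bt_t}(\xx_i))>\rho\,\omega_i\}$, by Hoeffding's inequality.

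On this event, the $\frac2{30}$-threshold of $\bt^\star$ is at most $\rho^\star$, and hence so is that of $\bt_t$. Thus $q(A(\bt_t))\le\frac3{30}$. The second sample then gives $\rho_t\le\rho^\star$ and $q(B_t)\le\frac5{30}$. So $W$ grows by a factor of at most $7/6$, and
\begin{equation}\label{eq:good}
\sum_{i\notin B_t}\ell_i(h_{\bt_t}(\xx_i))\le\rho^\star W=30\,\opt .
\end{equation}

\paragraph{The median.} Suppose all rounds succeed. If $i$ belongs to $m$ of the sets $B_t$, then $2^m\le n(7/6)^T$. Since $\log_2(7/6)<0.223$, this gives $m\le T/4$.

At least half of the predictions at $\xx_i$ are at most $g(\xx_i)$, and at least half are at least $g(\xx_i)$. By quasi-convexity, in one of these two groups every prediction has loss at least $\ell_i(g(\xx_i))$. That group contains at least $T/4$ rounds with $i\notin B_t$. Therefore
\[
\ell_i(g(\xx_i))\le\frac4T\sum_{t:\,i\notin B_t}\ell_i(h_{\bt_t}(\xx_i)).
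\]
Summing over $i$ and applying \eqref{eq:good} gives $\sL(g)\le120\,\opt$. \qed

\subsection{Proof of Proposition~\ref{prop:stage}}\label{app:stage}
Repairing a selection on fresh samples recalls the sample-and-prune method of \citet{kmvv13}. Our objective is not submodular, and we rely instead on optimizing over whole lists. By \eqref{eq:GC},
\begin{equation}\label{eq:add}
G_J(II')=G_J(I)+G_{JI}(I'),\qquad C_J(II')=C_J(I)+C_{JI}(I').
\end{equation}
The same identities hold for the sample versions. Put $\eta=1/(32R)$ and $\mu_t=2+t/R\in[2,3]$.

\paragraph{Concentration.} Condition on $J=J_{t-1}$, which is independent of the $t$th sample. Fix the lengths of two lists $I$ and $I'$. The fraction defining $G_{JI}(I')$ is a difference of two minima, so it is a $2$-Lipschitz function of the values $\min\{r_i,e_i^k(\bt)\}/v_i^k\in[0,1]$, $\bt\in II'$. Likewise, the fraction defining $C_{JI}(I')$ is a $2$-Lipschitz function of the values $c_ke_i^k(\bt)/v_i^k\in[0,1]$.

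Apply Lemma~\ref{lem:conc} to both, with $m=|I|+|I'|$, $\alpha=\eta\gamma$ and $\delta_0=\delta/(16KR)$. The required sample size is $\tO(P/\eps)$ and does not depend on $m$. The case $I'=\emptyset$ is trivial. Over all other pairs of lengths, the failure probability is at most $\sum_{m\ge1}2m\delta_0^m\le8\delta_0$. Recall that $C_{JI}(I')$ includes the term $\gamma|I'|$. So with probability at least $1-\delta/(2K)$, for every $t$ and all $I,I'$,
\begin{equation}\label{eq:dev}
\begin{aligned}
|\widehat G_{JI}(I')-G_{JI}(I')|&\le\eta\big(G_{JI}(I')+C_{JI}(I')+\gamma|I|\big),\\
|\widehat C_{JI}(I')-C_{JI}(I')|&\le\eta\big(C_{JI}(I')+\gamma|I|\big).
\end{aligned}
\end{equation}
Assume this event. Write $G_t=G_{J_{t-1}}(I_t)$ and $C_t=C_{J_{t-1}}(I_t)$.

\paragraph{Two consequences of optimality.} Comparing $I_t$ with the empty list in \eqref{eq:stage} gives $\widehat G_{J_{t-1}}(I_t)\ge\mu_t\widehat C_{J_{t-1}}(I_t)$. By \eqref{eq:dev} with $I=\emptyset$ and $I'=I_t$, we get $(1+\eta)G_t+\eta C_t\ge\mu_t(1-\eta)C_t$. Hence
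\begin{equation}\label{eq:i}
G_t\ge(\mu_t-8\eta)\,C_t\ge C_t .
\end{equation}
Comparing $I_t$ with $I_tI'$ and using \eqref{eq:add} gives $\widehat G_{J_t}(I')\le\mu_t\widehat C_{J_t}(I')$ on the $t$th sample, for every $I'$. By \eqref{eq:dev} with $I=I_t$, and since $\gamma|I_t|\le C_t$,
\[
(1-\eta)\,G_{J_t}(I')\le\big(\mu_t(1+\eta)+\eta\big)C_{J_t}(I')+\eta(\mu_t+1)\,C_t .
\]
As $\mu_t\le3$ and $\eta\le1/8$, this implies
\begin{equation}\label{eq:ii}
G_{J_t}(I')\le(\mu_t+8\eta)\,C_{J_t}(I')+8\eta\,C_t\qquad\text{for all }I'.
\end{equation}

\paragraph{The costs halve.} For $t<R$, take $I'=I_{t+1}$ in \eqref{eq:ii} and compare with \eqref{eq:i} at step $t+1$. This gives
\[
(\mu_{t+1}-\mu_t-16\eta)\,C_{t+1}\le8\eta\,C_t .
\]
Since $\mu_{t+1}-\mu_t=32\eta$, we have $C_{t+1}\le C_t/2$. Also $C_1\le G_1\le1$, so $C_R\le2^{1-R}<\gamma$. A nonempty list costs at least $\gamma$. Thus $I_R$ is empty and $C_R=0$.

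Now \eqref{eq:ii} gives $G_{J_R}(\bt)\le4C_{J_R}(\bt)$ for every single parameter $\bt$. Multiplying by $V_k$ yields \eqref{eq:balance}. Finally, summing \eqref{eq:i} over $t$ and using \eqref{eq:add} gives
\[
\frac{c_k}{V_k}\Big(\sum_ib_i^k-\Lambda\Big)+\gamma|J_R|=C_\emptyset(J_R)\le G_\emptyset(J_R)\le\frac\Lambda{V_k}\le1 .
\]
Both terms on the left are nonnegative. This proves \eqref{eq:width} and $|J_R|\le1/\gamma$. \qed

\begin{remark}[One Parameter at a Time]
The joint optimization in \eqref{eq:stage} can be avoided with $\tO(P/\eps^2)$ draws. Use a single sample, with $\eta=1/32$ and $\alpha=\eta\gamma^2$ in the concentration step. Starting from the empty list, append any $\bt$ with $\widehat G_J(\bt)\ge2\widehat C_J(\bt)$ until none remains. By \eqref{eq:add}, $1\ge\widehat G_\emptyset(J)\ge2\widehat C_\emptyset(J)$ throughout, so the process stops with $|J|\le1/\gamma$. The derivation of \eqref{eq:i} gives $G_\emptyset(J)\ge C_\emptyset(J)$, and hence \eqref{eq:width}. For a further $\bt$, the additive error in Lemma~\ref{lem:conc} is $\eta\gamma^2(|J|+1)\le2\eta\,C_J(\bt)$. The stopping rule then gives $(1-\eta)G_J(\bt)\le(2+8\eta)C_J(\bt)$, which implies \eqref{eq:balance}.
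\end{remark}

\subsection{The Squared Loss: Proof of Theorem~\ref{thm:main}(c)}\label{app:square}
Draw $\sS$ from $\tau$. Let $f_1$ minimize $\sL_\sS$ over the clipped predictors $\Pi h_\bt$. Let $\widehat h$ minimize $\sL_\sS$ over all $(1-\lambda)f_1+\lambda\Pi h_\bt$ with $\lambda\in[0,1]$ and $\bt\in\Theta$. Put $f^\star=\Pi h_{\bt^\star}$ and $D=\sL_\sS(f^\star)-\sL_\sS(\widehat h)$, and write $\|f\|_\sS^2=\sum_{i\in\sS}f(\xx_i)^2/(s\tau_i)$.

The midpoint of $f_1$ and $f^\star$ is a candidate for $\widehat h$, and $\sL_\sS(f_1)\le\sL_\sS(f^\star)$. The parallelogram law therefore gives $\|f_1-f^\star\|_\sS^2\le4D$. Also, $\widehat h$ minimizes $\sL_\sS$ on the segment from $f_1$ to $\widehat h$. First-order optimality gives $\|f_1-\widehat h\|_\sS^2\le\sL_\sS(f_1)-\sL_\sS(\widehat h)\le D$. By the triangle inequality, $\|\widehat h-f^\star\|_\sS^2\le9D$.

For any convex combination $f$ of two clipped predictors, define
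\[
\zeta_i(f)=\frac{f(\xx_i)-y_i}{\sqrt{u_i}},\qquad Z_i(f)=\zeta_i(f)^2-\zeta_i(f^\star)^2 .
\]
By \eqref{eq:dom}, $|\zeta_i(f)|\le1$. Hence $|Z_i(f)|\le1$ and $Z_i(f)^2\le4(\zeta_i(f)-\zeta_i(f^\star))^2$. It follows that $U\,\Eh Z(\widehat h)=-D$ and $U\,\Eh Z(\widehat h)^2\le36D$, so
\begin{equation}\label{eq:offset}
\Eh\big[Z(\widehat h)+Z(\widehat h)^2/36\big]\le0 .
\end{equation}

Fix $f$. The inequality $e^{-t-t^2}\le1-t$ holds for $|t|\le1/2$. With $t=Z/36$ it gives
\[
\E\exp\big(-(Z+Z^2/36)/36\big)\le\exp(-\E Z/36).
\]
By independence and Markov's inequality, for any $N\ge1$ we have, with probability at least $1-\delta/N$,
\begin{equation}\label{eq:fast}
\E Z\le\Eh\big[Z+Z^2/36\big]+\frac{36\ln(N/\delta)}s .
\end{equation}

The quantity $(1+\zeta_i(\Pi h_\bt))/2\in[0,1]$ is a monotone function of $h_\bt(\xx_i)$. Apply Lemma~\ref{lem:net} to it with accuracy $\eps_0$, and round the mixing weight down to a multiple of $\eps_0$. This gives $N\le(3n/\eps_0)^{2P+1}$ combinations that approximate every $\zeta(f)$ coordinatewise to within $4\eps_0$. They approximate $Z$ to within $8\eps_0$ and $Z+Z^2/36$ to within $9\eps_0$.

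Take $s=\lceil36\ln(N/\delta)/\eps_0\rceil=\tO(P/\eps)$. A union bound in \eqref{eq:fast}, combined with \eqref{eq:offset}, gives $\E Z(\widehat h)\le18\eps_0$ with probability at least $1-\delta$. By \eqref{eq:dom} and \eqref{eq:harm},
\[
\sL(\widehat h)=\sL(f^\star)+U\,\E Z(\widehat h)\le(1+\eps)\opt+18\cdot1560\,\eps_0\opt\le(1+3\eps)\opt .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Part (a).} Let $\kappa$ be the reciprocal of an integer, chosen in $[2\sqrt\eps,3\sqrt\eps]$ for the squared loss and in $[4\eps,8\eps]$ for the absolute loss. Then $\kappa\le1/3$. Let $N$ be a multiple of $1/\kappa$ with $2NP\le n$. Draw $\sigma$ uniformly from $\{\pm1\}^P$. For $j\in[P]$ and $y=\pm1$, the data contain $N(1+y\sigma_j\kappa)$ copies of $(\ee_j,y)$, where $\ee_j$ is the $j$th standard basis vector.

The zero predictor shows that $\opt\le2NP$. The linear model can minimize the loss at each $\ee_j$ separately. A prediction with $\sigma_j\widehat h(\ee_j)\le0$ exceeds that minimum by at least $2N\kappa^2$ for the squared loss, and by at least $2N\kappa$ for the absolute loss. So under \eqref{eq:goal}, at most $P/4$ coordinates have such predictions. The algorithm thus estimates the signs $\sigma_j$ with average error probability at most $0.35$. By Fano's inequality for each coordinate, its observations carry $\Omega(P)$ mutual information about $\sigma$.

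For a score $u$, put $U_0=N\sum_{j,y}u(\ee_j,y)$. The true total lies between $(1-\kappa)U_0$ and $(1+\kappa)U_0$. So $(1+\kappa)U_0$ is an admissible estimate, and it reveals nothing about $\sigma$. Compare the law of a draw with the law $Nu(\ee_j,y)/U_0$, which does not involve $\sigma$. Their ratio lies in $[\frac{1-\kappa}{1+\kappa},\frac{1+\kappa}{1-\kappa}]$, and hence within $3\kappa$ of $1$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is at most $9\kappa^2$. By the chain rule, the mutual information is at most $9\kappa^2s$. Therefore $s=\Omega(P/\kappa^2)$.

\paragraph{Simulation by two parties.} For (b) and (c) we may assume $s\le n$. Suppose that the data are split between Alice and Bob, and that they come from a known universe of $\cO(n)$ labelled points. Both parties run the algorithm with public coins.

In each round, a party whose total score is zero says so. Otherwise it sends its point of largest score, and the ratio of its total to that score, rounded up to a multiple of $1/(100n)$. It also sends the requested number of draws from its own data. Both parties now know upper estimates of the two totals that are accurate to a factor $1+1/(100n)$. Their sum is an admissible estimate. For each draw, public coins select one party's point with probability proportional to its estimate. This changes the law of a draw by at most $1/(100n)$ in total variation.

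At the end, each party reports whether the output fits its own data exactly. The protocol has $2T+2$ messages and $\cO((s+T)\log n)$ bits. If $\opt=0$, a finite approximation factor means zero loss, so the protocol finds an exact fit with probability at least $0.89$.

\paragraph{Part (b).} We reduce from tree pointer jumping. Take a complete $B$-ary tree of depth $D$. Every internal node holds a pointer to a child, and every leaf holds a bit. The levels belong alternately to Alice and Bob, and Alice owns the leaves. The task is to find the bit of the leaf $w^\star$ reached by following the pointers from the root. Every public-coin protocol with at most $D-2$ messages and error at most $1/5$ needs $\Omega(B/D^2)$ bits \citep{ccm16}.

Order the leaves in two ways. The first order is left to right. The second is left to right after reversing the children of each of Bob's nodes. Let $\xx(w)\in\mathbb Z^2$ be the pair of ranks of leaf $w$. The two orders disagree on a pair of distinct leaves exactly when their lowest common ancestor belongs to Bob.

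Say that a leaf \emph{obeys} a party if its path from the root follows the pointer at every node of that party that it passes through. Alice contributes $(\xx(w),1)$ for each leaf that obeys her and has bit $1$. Bob contributes $(\xx(w),0)$ for each leaf that obeys him. Only $w^\star$ obeys both, so there are at most $B^D+1$ points.

If the bit of $w^\star$ is $1$, then one input has two labels and no predictor fits the data. Suppose the bit is $0$. Alice's leaves branch off the path to $w^\star$ at Bob's nodes. Bob's leaves, other than $w^\star$, branch off at Alice's nodes. The data are therefore fitted exactly by
\[
h_\bt(\xx)=\tfrac12\big|\chi(x_1-\theta_1)-\chi(x_2-\theta_2)\big|,\qquad\chi(t)=(t+1)_+-(t-1)_+-1,\qquad\bt=\xx(w^\star).
\]
This is a ReLU network with hidden layers of widths four and two. So the simulation solves tree pointer jumping. Taking $D=2T+4$ and $B=\lfloor(n-1)^{1/D}\rfloor$ proves the bound, which is trivial if $B<2$.

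\paragraph{Part (c).} Let $h_\bt(\xx)=\phi(\langle\bt,\xx\rangle)$ with $\phi(t)=\min\{1,(2-|t|)_+\}$. This family lies in a fixed ReLU architecture, so $P=\cO(1)$. Alice and Bob hold subsets of $\{-N,\dots,N\}$, where $N=\lfloor(n-5)/4\rfloor$.

Alice contributes $((0,1),1)$, $((0,2),0)$ and $((1,0),1)$. These points are fitted exactly if and only if $|\theta_2|=1$ and $|\theta_1|\le1$. Since $\phi$ is even, we may take $\theta_2=1$. Each party also contributes $((2N,-2j),0)$ for every $j\in\{-N,\dots,N\}$ outside its subset. Such a point is fitted if and only if $|N\theta_1-j|\ge1$.

If the subsets share an element $j$, then $\bt=(j/N,1)$ fits all the data. If they are disjoint, then every $j$ contributes a point and no parameter fits them all. The simulation therefore decides set disjointness, which requires $\Omega(N)$ bits \citep{ks92}. Hence $(s+T)\log n=\Omega(n)$. \qed

\end{document}
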